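# How Large Must a Fourier Window Be? Exact Mode Counts for Wave Equations in Inhomogeneous Media

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Windowed Fourier Propagator stores each evolved plane wave on a small window of Fourier modes. We ask how many modes are needed when the window may be any set, chosen with full knowledge of the solution. Suppose that an analytic periodic wave speed in dimension $d\ge2$ depends on exactly $m$ directions. At every positive time, and for almost every direction of the driving frequency $k$, capturing any fixed fraction of the energy takes of order $|k|^m$ modes. No such medium is sparser than its translation symmetries force it to be. For smooth media the worst-case exponent is still $m$ when $m\le2$, but it can be smaller when $m=3$. We also classify the smooth media that return a plane front to a plane front. Discontinuous media behave in the opposite way: if the speed is piecewise constant on polyhedra, a number of modes independent of $k$ suffices.

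**Highlights**

- Finds the exact growth of the best window for every analytic medium in dimension $d\ge 2$, at every time.
- Shows that a nonconstant smooth medium restores a plane front only if it is layered.
- Gives the exact loss of derivatives on Fourier–Lebesgue spaces, medium by medium.
- Proves a frequency-independent mode count for polyhedral media.

## 1 Introduction

Waves are cheap to simulate when the solution operator is sparse in a convenient basis. In a homogeneous periodic medium, the Fourier basis makes it diagonal. Cai et al. [1] observed that in weakly inhomogeneous media a plane wave passes its energy mainly to nearby frequencies. Their Windowed Fourier Propagator (WFP) therefore learns, for each driving frequency, only the coefficients in a window of fixed radius.

The cost of such a scheme is governed by the number of modes in the window, rather than by its shape or position. This suggests a question. *If the window may be moved, reshaped or split at will, for which media and times can it stay small as the frequency grows?*

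A short-time expansion cannot settle this, because a medium may undo the spreading that it has caused. Every smooth one-dimensional medium does so at regular intervals. In higher dimensions one might hope to design a periodic array of lenses with a similar effect, at least in some of the variables. We show that no analytic design works.

### 1.1 Related Works

**Frequency locality.** The theorem of [1] treats $c^2=1+\epsilon p$ when $\epsilon T|k|\ll1$. We fix the medium and the time, with no smallness assumption, and let $|k|\to\infty$. In that regime the propagator of a smooth medium is known to be sparse in curvelet frames [2].

**Beurling–Helson estimates.** Starting from [3], the growth of the Fourier $\ell^p$ norms of $e^{i\lambda\varphi}$ has been studied for given phases $\varphi$; see [4]. On the circle, nonconstant $C^2$ phases give growth $\lambda^{1/p-1/2}$ for $p<2$, while piecewise linear phases give bounded norms for $p>1$ [4, 5]. Our contrast between smooth and polyhedral media is an analogue for waves.

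**Fourier integral operators.** The closest results are those of Cordero, Nicola and Rodino [6] and of Nicola [7]. The first proves that such operators lose at most $d|1/2-1/p|$ derivatives on Fourier–Lebesgue spaces. The second replaces $d$ by a bound on the rank of the spatial Hessian of the phase, under a fibration hypothesis. Both show sharpness by particular examples. The passage from a rank to a lower bound is a stationary phase argument, used for $L^p$ in [8]. These works take the rank as given. Our main task is to compute it from the medium, at every time and past caustics.

**Geometric rigidity.** Lemma 7 adapts the classical completeness of the rulings of a developable hypersurface, due to Chern–Lashof [9] and Hartman–Nirenberg [10]. For autonomous Tonelli Hamiltonians, suitably recurrent exact Lagrangian submanifolds are invariant graphs [11, 12]. Our Hamiltonian $c(x)|\xi|$ is not Tonelli, and it can have periodic graphs that are not invariant. Lemma 9 classifies those given by plane waves. It borrows from weak KAM theory the device of averaging solutions [13].

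**Beam tracing.** Groth, Hewett and Langdon [14] use reflected and refracted plane beams for time-harmonic scattering by penetrable convex polygons. They observe numerically that a frequency-independent number of unknowns gives fixed accuracy. Section 4 uses the same classical beams to prove a time-domain statement for arbitrary polyhedral media.

### 1.2 The Method and Contributions

The argument for analytic media has three steps.

1. **From modes to rays.** The mode count is controlled by the rank of the map that sends the starting point of a ray to its final frequency.
2. **From low rank to symmetry.** Periodicity and analyticity force any rank deficiency to come from a fixed translation.
3. **From rays to the medium.** For $d\ge2$, a one-parameter group of translations that commutes with the ray flow at one positive time preserves $c$.

This leads to three contributions.

1. **The exact exponent.** Theorem 1 gives the mode count for analytic media. Corollary 3 gives the exact loss of derivatives for each such medium.
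2. **Rigidity for smooth media.** Theorem 2 gives the worst-case exponent for all smooth media in dimensions one and two, and identifies every case of refocusing to a bounded window.
3. **Bounded windows for polyhedral media.** Theorem 10 allows any contrast and any incidence, including critical angles.

***Paper organization.*** Section 2 defines the mode count and recalls the ray description of waves. Section 3 treats smooth media, and Section 4 treats polyhedral media. Section 5 discusses consequences and limitations.

## 2 The wave equation

### 2.1 The mode count

Let $\Omega=(\mathbb R/2\pi\mathbb Z)^d$, and let the speed $c$ be bounded above and below by positive constants. Put $L=-\nabla\cdot(c^2\nabla)$ and $\phi_k=(2\pi)^{-d/2}e^{ik\cdot x}$. For $k\in\mathbb Z^d\setminus\{0\}$, let $u_k$ solve
$$\partial_t^2u_k+Lu_k=0,\qquad u_k(0)=\phi_k,\qquad \partial_tu_k(0)=0.$$
Fix $T>0$. The targets in [1] include both displacement and velocity, so we consider the normalized state
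$$U_k=|k|^{-1}(\partial_tu_k,\nabla u_k)\big|_{t=T}.$$
Unmarked norms are $L^2$ norms. Conservation of energy gives $C^{-1}\le\|U_k\|\le C$. Constants never depend on $k$.

**Definition 2.1.** Let $\Pi_W$ be the projection onto the Fourier modes in $W\subset\mathbb Z^d$. For $0<\alpha<1$, the *mode count* is
$$N_\alpha(k)=\min\{\#W:\ \|\Pi_WU_k\|^2\ge\alpha\|U_k\|^2\}.$$

It is finite, at least $1$, and nondecreasing in $\alpha$. Our estimates therefore need proof only for large $|k|$.

### 2.2 Rays and half-wave operators

Suppose that $c$ is smooth. Let $\Phi_t$ be the Hamiltonian flow of $c(x)|\xi|$ on $\mathbb R^d\times(\mathbb R^d\setminus\{0\})$:
$$\dot x=c(x)\,\xi/|\xi|,\qquad \dot\xi=-|\xi|\nabla c(x).$$
Its rays are the unit-speed geodesics of the complete metric $c^{-2}dx^2$. In Lemmas 8 and 9, lengths and distances refer to this metric. Write
$$\Phi_T=(X,\Xi),\qquad A(x,\xi)=\partial_x\Xi(x,\xi).$$
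The functions $X-x$ and $\Xi$ are periodic in $x$, and homogeneous in $\xi$ of degrees $0$ and $1$. Moreover,
$$c(X)|\Xi|=c(x)|\xi|,\qquad \Xi\cdot dX=\xi\cdot dx,\tag{1}$$
and $\Phi_{-T}(x,\xi)=(X(x,-\xi),-\Xi(x,-\xi))$.

We use the following standard facts. The operator $\sqrt L$ is a classical pseudodifferential operator with principal symbol $c(x)|\xi|$ [15]. The unitary operators $E_\pm=e^{\mp iT\sqrt L}$ belong to the class $I_\pm$ of Fourier integral operators of order zero associated with the graph of $\Phi_{\pm T}$ [16].

By [17, Chapter 25], operators in $I_\pm$ are bounded on every $H^s$, and the class is preserved by composition with pseudodifferential operators of total order zero. Up to a smooth function, their kernels are finite sums of integrals
$$\int_{\mathbb R^M}e^{i\varphi(y,x,\sigma)}a(y,x,\sigma)\,d\sigma,\qquad a\in S^{(d-M)/2}.\tag{2}$$
Here $\varphi$ is a nondegenerate phase, homogeneous of degree one in $\sigma$. The map $(y,x,\sigma)\mapsto(y,\varphi_y;x,-\varphi_x)$ is a diffeomorphism from $\{\varphi_\sigma=0\}$ onto an open part of the graph. We may assume $|\varphi_x|\asymp|\varphi_y|\asymp|\sigma|$ on the support of $a$.

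In particular, with negative powers of $|D|=\sqrt{-\Delta}$ set to zero on constants,
$$U_k=(\mathcal E_++\mathcal E_-)\phi_k,\qquad \mathcal E_\pm=\tfrac12(\mp i\sqrt L,\nabla)E_\pm|D|^{-1}\in I_\pm.\tag{3}$$

## 3 Energy spreading in smooth media

### 3.1 Problem Setup and Preliminaries

Throughout this section $c$ is smooth and nonconstant. Define
$$V_c=\{v\in\mathbb R^d:\ v\cdot\nabla c\equiv0\},\qquad m=d-\dim V_c,\qquad \Gamma=\mathbb Z^d\cap V_c^\perp.$$
The Fourier support of $c$ spans $V_c^\perp$, so $\Gamma$ is a lattice of rank $m$.

If $m=1$, the medium is *layered*: $c(x)=b(\theta_c\cdot x)$ for a unit vector $\theta_c$ and a function $b$ with least period $\ell$. We call $(c,T)$ *resonant* if $m=1$ and $T$ is an integer multiple of the crossing time $T_c=\int_0^\ell ds/b(s)$.

### 3.2 Main Results

**Theorem 1 (Exact Mode Count).** *Let $d\ge2$, let $c$ be real analytic, and let $T>0$. There is an open set $G\subset\mathbb S^{d-1}$ of full measure with the following property. For every $\alpha\in(0,1)$ and every compact $G'\subset G$, there is $C$ such that*
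$$C^{-1}|k|^m\le N_\alpha(k)\le C|k|^m\qquad\text{whenever }k/|k|\in G'.$$
*The complement of $G$ is finite if $d=2$. It is empty if $T$ is sufficiently small.*

In these directions, any windows with $o(|k|^m)$ modes capture a fraction of the energy that tends to zero.

**Theorem 2 (Smooth Media).** *Let $d\ge1$ and $T>0$. For every $\alpha$ we have $N_\alpha(k)\le C|k|^m$. In addition:*

*(a) If $(c,T)$ is not resonant, there are $\alpha<1$ and $C$ such that $N_\alpha(k)\ge|k|/C$ for all $k$.*

*(b) If $(c,T)$ is resonant, such a bound holds on every closed cone that omits $\pm\theta_c$. For $k$ parallel to $\theta_c$, $N_\alpha(k)$ is bounded for every $\alpha$.*

*(c) If $m\ge2$, there are $\alpha<1$, $C$ and a nonempty open cone on which $N_\alpha(k)\ge|k|^2/C$.*

*(d) There is a smooth medium with $d=m=3$ such that $N_\alpha(k)=O(|k|^2)$ for every $\alpha$ and every $T<1/2$.*

**Corollary 3 (Exact Loss of Derivatives).** *Let $d\ge2$, $T>0$ and $1\le p\le\infty$. Suppose that $c$ is analytic or that $m\le2$. The Fourier matrix of $e^{-iT\sqrt L}\langle D\rangle^{-s}$ is bounded on $\ell^p(\mathbb Z^d)$ if and only if $s\ge m|1/2-1/p|$.*

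### 3.3 Proofs of the Main Results

The first three lemmas reduce the problem to the rank of $A$.

**Lemma 4 (Upper Bound).** *For each $\alpha$ there is $R$ such that the modes $|n|\le R|k|$ carry at least the fraction $\alpha$ of $\|U_k\|^2$. Consequently $N_\alpha(k)\le C|k|^m$.*

*Proof.* By (3), $\|U_k\|_{H^1}\le C|k|$. The modes $|n|>R|k|$ therefore contribute at most $CR^{-2}$. Since $L$ commutes with translations along $V_c$, the spectrum of $U_k$ lies in $k+\Gamma$. This set has $O(|k|^m)$ points in the ball. ∎

**Lemma 5 (Size of the Coefficients).** *Let $\mathcal E\in I_\pm$ and $\chi\in C^\infty(\Omega)$. The coefficient $\langle\mathcal E(\chi\phi_k),\phi_n\rangle$ decays rapidly in $|n|+|k|$ outside a region $|n|\asymp|k|$. If $\operatorname{rank}A(x,\pm\theta)\ge j$ for all $x\in\operatorname{supp}\chi$, then*
$$\sup_n|\langle\mathcal E(\chi\phi_k),\phi_n\rangle|\le C|k|^{-j/2}$$
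*for $k$ in a conic neighbourhood of $\theta$.*

*Proof.* It suffices to treat one term (2). Integration by parts in $x$ and $y$ shows that only $|n|\asymp|\sigma|\asymp|k|$ contributes, up to rapidly decaying errors. This proves the first claim.

Choose a closed conic neighbourhood of $\theta$ on which the rank condition persists, and put $\lambda=|k|$. After rescaling $\sigma$, the coefficient becomes
$$\lambda^{(d+M)/2}\int e^{i\lambda\Psi}a_\lambda\,dy\,dx\,d\sigma,\qquad \Psi=\varphi-\frac n\lambda\cdot y+\frac k\lambda\cdot x.$$
The amplitudes $a_\lambda$ are bounded in $C^\infty$ and supported in a fixed compact set. The parameters $(n,k)/\lambda$ also lie in a compact set.

A critical point of $\Psi$ satisfies $(y,n/\lambda)=\Phi_{\pm T}(x,k/\lambda)$. The kernel of the Hessian there consists of the tangent vectors to $\{\varphi_\sigma=0\}$ annihilated by $d\varphi_x$ and $d\varphi_y$. These correspond to the tangent vectors to the graph whose two frequency components vanish, that is, to $\ker A(x,\pm k/\lambda)$. Hence the Hessian has rank at least
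$$2d+M-(d-j)=d+M+j.$$

Take a finite partition of unity in the variables and parameters. On each piece, either $\Psi$ has no critical point, or its Hessian is nondegenerate in some $d+M+j$ linear coordinates. Stationary phase in those coordinates bounds the integral by $C\lambda^{-(d+M+j)/2}$. ∎

**Lemma 6 (Lower Bound from One Ray).** *If $\operatorname{rank}A(x_0,\theta)\ge j$, there are $\alpha<1$ and $C$ such that $N_\alpha(k)\ge|k|^j/C$ in a conic neighbourhood of $\theta$.*

*Proof.* Take $\chi\ge0$, not identically zero, supported near $x_0$. Set
$$Z_k=(-i,\ \nabla|D|^{-2}\sqrt L)\,E_+(\chi\phi_k).$$
Then $\|Z_k\|\le C$, and its Fourier coefficients are $O(|k|^{-j/2})$ by Lemma 5. Since $(i\partial_t+\sqrt L)u_k(T)=E_+\sqrt L\phi_k$, we have
$$\langle U_k,Z_k\rangle=|k|^{-1}\langle\sqrt L\phi_k,\chi\phi_k\rangle\longrightarrow(2\pi)^{-d}\int_\Omega c\chi>0.$$
If $W$ captures the fraction $\alpha$, splitting the inner product over $W$ and its complement gives
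$$|\langle U_k,Z_k\rangle|\le C(\#W)^{1/2}|k|^{-j/2}+C\sqrt{1-\alpha}.$$
Choose $\alpha$ close to $1$. ∎

The next three lemmas determine the rank.

**Lemma 7 (Cylinder Structure).** *Let $(X,\Xi)$ be any smooth symplectic map from $\mathbb R^d\times(\mathbb R^d\setminus\{0\})$ to $\mathbb R^{2d}$ with $\Xi$ periodic in $x$. Let $\mathcal U$ be the open set on which $A=\partial_x\Xi$ attains its maximal rank $r$. Then $\ker A$ is locally constant on $\mathcal U$. If $(x,\xi)\in\mathcal U$ and $V=\ker A(x,\xi)$, then $\ker A(x+v,\xi)=V$ for all $v\in V$.*

*Proof.* **The fibres are affine.** The map $\pi=(\Xi,\xi)$ has rank $d+r$ on $\mathcal U$, and $\ker d\pi=\ker A\times\{0\}$. Locally it is a submersion onto a submanifold $\Sigma\subset\mathbb R^{2d}$ of codimension $d-r$.

Let $v\in\ker A$ and $w=(\partial_xX)v$. The differential of the symplectic map sends $(v,0)$ to $(w,0)$, so $w\cdot d\Xi=v\cdot d\xi$. Thus $(w,-v)$ is normal to $\Sigma$, and by dimension every normal vector arises in this way. It follows that $\ker A$ is constant along each local fibre of $\pi$. The local fibres are therefore open pieces of affine subspaces.

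**The fibres are complete.** For $z=(x,\xi)$, the motion $(z,v)\mapsto(z+s(v,0),v)$ is consequently the local flow of a smooth vector field on the manifold
$$\mathcal K=\{(z,v):z\in\mathcal U,\ v\in\ker A(z)\}.$$
This flow preserves $\pi(z)$. Suppose that the orbit of $(z_0,v_0)$ exists only up to a finite time $s_1>0$. Extend $v_0$ to a smooth local section $v(z)$ of $\ker A$, and put $F_s(z)=z+s(v(z),0)$.

The domain of a flow is open. So for each $s\in[0,s_1)$ we have $\pi\circ F_s=\pi$ near $z_0$, and therefore
$$d\pi(F_sz_0)\,dF_s(z_0)=d\pi(z_0).$$
By continuity this also holds at $s=s_1$. Hence $d\pi$ has rank at least $d+r$ at $F_{s_1}z_0$. Then $(F_{s_1}z_0,v_0)\in\mathcal K$ and the orbit continues, a contradiction.

Thus $(x+V)\times\{\xi\}\subset\mathcal U$, and $\Xi(\cdot,\xi)$ is constant on $x+V$. This proves the last assertion.

**The fibres are rational.** Let $V'$ be the smallest rational subspace containing $V$. By Kronecker's theorem, the closure of $V+2\pi\mathbb Z^d$ contains $V'$. Periodicity makes $\Xi(\cdot,\xi)$ constant on $x+V'$, so $V'=V$. The continuous map $\ker A$ on $\mathcal U$ thus takes countably many values, and it must be locally constant. ∎

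We now return to the ray map $\Phi_T$.

**Lemma 8 (No Hidden Symmetry).** *Let $d\ge2$. If $A(x,\xi)v=0$ for all $(x,\xi)$, then $v\in V_c$.*

*Proof.* The Hamiltonian field of $v\cdot\xi$ is $(v,0)$. Its image under $\Phi_T$ is $(w,0)$ with $w=(\partial_xX)v$, and this image is the Hamiltonian field of $q=(v\cdot\xi)\circ\Phi_T^{-1}$. Hence $q$ depends only on frequency, and $w=\nabla q(\Xi)$. So $w$ is constant along each line $s\mapsto(x+sv,\xi)$. Since $X-x$ is bounded, $w=v$.

Put $f=v\cdot\nabla\log c$. Differentiating the logarithm of the first identity in (1) along $v$ gives $f(X(x,\xi))=f(x)$. In other words, $f$ takes equal values at the ends of every geodesic of length $T$.

Fix $x$. The metric is complete and $\mathbb R^d$ is noncompact, so some geodesic from $x$ minimizes beyond length $T$. Hence there is a nonempty open set of $\xi$ for which $y=X(x,\xi)$ is not conjugate to $x$ along the ray.

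For such a $\xi$, consider the geodesics of length $T$ from $y$ that are close to the reversed ray. Their endpoints form a smooth hypersurface through $x$, orthogonal to $\xi$ by the Gauss lemma. On this hypersurface $f=f(y)$. Therefore $\nabla f(x)$ is parallel to every $\xi$ in an open set. Since $d\ge2$, it vanishes.

So $f$ is constant. It is the derivative of a periodic function, and hence it is zero. ∎

**Lemma 9 (Rigidity of Plane Fronts).** *If $A(\cdot,\theta)\equiv0$ for one unit vector $\theta$, then $(c,T)$ is resonant and $\theta=\pm\theta_c$.*

*Proof.* Put $F=X(\cdot,\theta)$, $h(x)=\theta\cdot x$ and $P_a=\{h=a\}$. By assumption, $\Xi(\cdot,\theta)$ is a constant $\eta$. By (1), $\eta\cdot F(x)-\theta\cdot x$ is a constant $\beta$. Since $F(x)-x$ is bounded, $\eta=\theta$. Thus
$$h\circ F=h+\beta,\qquad c\circ F=c.\tag{4}$$
The map $F$ is a proper injective local diffeomorphism, and hence a diffeomorphism of $\mathbb R^d$. Let $\gamma_x$ be the ray that leaves $x$ in the direction $\theta$. Then $\gamma_x(t+T)=\gamma_{F(x)}(t)$.

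**Step 1: distances to planes.** Let $y$ maximize $h$ on the closed ball of radius $T$ about $x$. The distance from $x$ to $P_{h(y)}$ equals $T$, since a shorter path could be extended to increase $h$. A shortest geodesic from $x$ to $y$ therefore arrives in the direction $\theta$. It must be $\gamma_{F^{-1}(y)}$, so $y=F(x)$. Thus $\beta>0$, and every point of $P_a$ is at distance $T$ from $P_{a+\beta}$.

Let $\tau_a$ be the signed distance to $P_a$, positive where $h>a$. It is $1$-Lipschitz for the metric and continuous in $a$. A path from $P_a$ to $P_{a+j\beta}$ crosses all the intermediate planes. So for $y\in P_a$ we have $\tau_a(\gamma_y(jT))=jT$ for all $j\in\mathbb Z$, and hence $\tau_a(\gamma_y(t))=t$ for all $t$.

Every point lies on one of these rays, namely one through a nearest point of $P_a$. We conclude that
$$\tau_{a+\beta}=\tau_a-T.\tag{5}$$

**Step 2: limiting rays are straight.** Define the $1$-Lipschitz function $\bar\tau=\beta^{-1}\int_0^\beta\tau_a\,da$. For $n\in\mathbb Z^d$ we have $\tau_a(x+2\pi n)=\tau_{a-2\pi\theta\cdot n}(x)$. Together with (5), this shows that $\bar\tau-(T/\beta)h$ is periodic.

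Fix $x$. The function $t-\bar\tau(\gamma_x(t))$ is nondecreasing, and by (4) it is bounded at the times $jT$. It therefore converges as $t\to\infty$. Choose a limit point
$$z=\lim_{i}\big(F^{j_i}(x)-2\pi n_i\big),\qquad j_i\to\infty,\quad n_i\in\mathbb Z^d.\tag{6}$$
Then $c(z)=c(x)$, and $\bar\tau(\gamma_z(t))-\bar\tau(z)=t$ for all $t$.

An average of $1$-Lipschitz functions can increase at unit rate only if almost all of them do. By continuity in $a$ and (5), every $\tau_a$ increases at unit rate along $\gamma_z$. Taking $a=h(\gamma_z(t_0))$ shows that $\gamma_z$ has direction $\theta$ at an arbitrary time $t_0$.

So $\gamma_z$ runs along the line $z+\mathbb R\theta$, and $F(y)=y+\beta\theta$ on that line. The ray equations and (4) give, for $y$ on the line,
$$\nabla c(y)\parallel\theta,\qquad c(y+\beta\theta)=c(y),\qquad \int_0^\beta\frac{ds}{c(y+s\theta)}=T.\tag{7}$$

**Step 3: the direction is rational.** If $c$ were constant on each of these lines, then (7) would give $c(x)=c(z)=\beta/T$ for every $x$. This is excluded. So for some $z$, the function $b(s)=c(z+s\theta)$ is nonconstant. Its periods form a group $\ell\mathbb Z$ containing $\beta$.

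Let $Y$ be the smallest rational subspace containing $\theta$. The line is dense in $z+Y$ modulo the lattice, so $\nabla c\parallel\theta$ on $z+Y$. Hence $c(z+y)=b(\theta\cdot y)$ for $y\in Y$. In particular, $2\pi\theta\cdot n\in\ell\mathbb Z$ for all $n\in Y\cap\mathbb Z^d$.

The vector $2\pi\theta/\ell\in Y$ thus has integer inner products with an integer basis of $Y$, so its coordinates are rational. Consequently the group $\mathcal G=\beta\mathbb Z+2\pi\theta\cdot\mathbb Z^d$ is discrete.

**Step 4: the medium is layered.** Let $x\in P_a$, and choose $z$ as in (6). Since $\mathcal G$ is discrete, $z\in P_{a+g}$ for some $g\in\mathcal G$. By (7), $c(x)=c(z)$ is a critical value of $c|_{P_{a+g}}$.

There are countably many such planes, so Sard's theorem shows that $c(P_a)$ has measure zero. This set is an interval, and hence a single point. Thus $c$ depends only on $\theta\cdot x$. By (7), $T$ is a multiple of $T_c$. ∎

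***Proof of Theorem 1.*** The upper bound is Lemma 4. By Lemma 7, $\ker A$ equals a fixed subspace $V$ on some open set. The ray map is analytic and its domain is connected, so $AV=0$ everywhere. Lemma 8 gives $V\subset V_c$. Hence $A$ has rank at least $m$ somewhere.

Let $Q(\theta)$ be the integral over $\Omega$ of the sum of the squared $m\times m$ minors of $A(\cdot,\theta)$. This is a nonzero analytic function on the sphere. The set
$$G=\{\theta:Q(\theta)Q(-\theta)\ne0\}$$
is open and has full measure. Its complement is finite when $d=2$.

Fix $\theta\in G$ and $\delta>0$. By analyticity, both matrices $A(x,\pm\theta)$ have rank at least $m$ outside a closed null set of $x$. Choose a smooth $\chi$ supported off this set, with $\|1-\chi\|\le\delta$. By (3) and Lemma 5, for $k/|k|$ near $\theta$ and every $W$,
$$\|\Pi_WU_k\|\le C_\delta(\#W)^{1/2}|k|^{-m/2}+C\delta,$$
where $C$ does not depend on $\delta$. Given $\alpha$, take $\delta$ small. This proves the lower bound near $\theta$, and compactness extends it to $G'$.

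Finally, apply Lemma 7 to the map $(x,\xi)\mapsto(x,\xi+\nabla c(x))$. The kernel of $\nabla^2c$ is a fixed subspace on an open set. For $v$ in that subspace, analyticity makes $v\cdot\nabla c$ constant, and therefore zero. So $\nabla^2c(x_0)$ has rank at least $m$ at some point $x_0$. As $T\to0$,
$$A(x_0,\theta)=-T\nabla^2c(x_0)+O(T^2)$$
uniformly in $\theta$. Hence $G$ is the whole sphere for small $T$. ∎

***Proof of Theorem 2.*** The upper bound is Lemma 4. Lemmas 6 and 9, with compactness in the direction, give (a) and the lower bound in (b).

For the rest of (b), let $k=\kappa\theta_c$ and $T=jT_c$. Put $s=\theta_c\cdot x$ and $\tau(s)=\int_0^s ds'/b(s')$, and define $g$ by $g(\tau(s))=b(s)^{1/2}e^{i\kappa s}$. The function
$$\tilde u=\tfrac12(2\pi)^{-d/2}b^{-1/2}\big(g(\tau-t)+g(\tau+t)\big)$$
is defined on $\Omega$ and has the initial data of $u_k$. A direct calculation gives
$$(\partial_t^2+L)\tilde u=b^{-1/2}\big(\partial_\tau^2b^{1/2}\big)\tilde u=O(1).$$
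Also $g(\tau\pm T)=e^{\pm i\kappa j\ell}g(\tau)$. The energy estimate now yields
$$U_k=\big(-c\sin(\kappa j\ell),\ i\cos(\kappa j\ell)\,\theta_c\big)\operatorname{sgn}(\kappa)\,\phi_k+O(|k|^{-1})$$
in $L^2$. A window of fixed radius about $k$ therefore captures any prescribed fraction $\alpha$.

For (c), by Lemma 6 it suffices to show that $A$ has rank at least two somewhere. Suppose that it does not. By Lemma 9, for each $\xi$ there is an $x$ at which the rank is one. By Lemma 7, the kernel $V$ at that point is also the kernel along the whole hyperplane $x+V$.

Nonparallel hyperplanes intersect, so $V$ depends only on $\xi$. It is locally constant in $\xi$, and hence constant. Thus $AV=0$ everywhere, including the points where $A=0$. Lemma 8 then gives $m\le1$, a contradiction.

For (d), take a nonzero smooth periodic function $\psi$ with $0\le\psi\le1$, supported in $[-\frac12,\frac12]$ modulo $2\pi$. Set
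$$c=1+\psi(x_2)\sin^2x_1+\psi(x_2-\pi)\sin^2x_3.$$
Then $m=3$ and $c\le2$. Choose a smooth periodic $\chi(x_2)$ equal to $1$ for $|x_2|\le\frac32$ and to $0$ for $|x_2-\pi|\le\frac32$.

For $T<\frac12$, finite propagation speed shows that the wave with displacement $\chi\phi_k$ does not reach the support of the last term of $c$. Its spectrum stays in $\{n_3=k_3\}$. Likewise, the wave with displacement $(1-\chi)\phi_k$ has spectrum in $\{n_1=k_1\}$. These two planes contain $O(|k|^2)$ modes of the ball in Lemma 4. ∎

***Proof of Corollary 3.*** Let $E_{nk}=\langle E_+\phi_k,\phi_n\rangle$. This matrix is unitary and vanishes unless $n-k\in\Gamma$. By Lemma 5, it decays rapidly unless $|n|\asymp|k|$. The Cauchy–Schwarz inequality then bounds the row and column sums of $|E_{nk}|\langle k\rangle^{-m/2}$. This proves sufficiency for $p=1$ and $p=\infty$. Weighted interpolation with $p=2$ gives the remaining cases.

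The proofs above show that $\operatorname{rank}A(x_0,\theta)\ge m$ for some $(x_0,\theta)$. When $m=1$, this follows from Lemma 9 with any $\theta\ne\pm\theta_c$. Take $\chi$ and the cone of frequencies from Lemma 6, and let $p\le2$. By Lemma 5 and interpolation, the coefficients of $E_+(\chi\phi_k)$ have $\ell^{p'}$ norm $O(|k|^{-m(1/p-1/2)})$. Since $\langle E_+\phi_k,E_+(\chi\phi_k)\rangle$ is a positive constant, Hölder's inequality gives
$$\|(E_{nk})_n\|_{\ell^p}\ge C^{-1}|k|^{m(1/p-1/2)}.$$
This proves necessity for $p\le2$.

For $p>2$, note that $E_{nk}=E_{-k,-n}$ because $L$ is real. The rows of a bounded operator on $\ell^p$ are uniformly bounded in $\ell^{p'}$. Apply the last inequality with exponent $p'$, and use the rapid decay away from $|n|\asymp|k|$. ∎

In summary, a smooth medium spreads a plane wave because the final frequency of a ray varies continuously with its starting point. In an analytic medium with $d\ge2$, it varies in all the directions that symmetry allows.

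## 4 Discontinuous media

### 4.1 Main Result

We call $c$ *polyhedral* if it is constant in the interior of each cell of a locally finite, $2\pi\mathbb Z^d$-periodic, face-to-face tiling by compact convex polytopes. Laminates, polygonal inclusions in a constant background, and voxel models are examples.

**Theorem 10 (Bounded Mode Count).** *If $c$ is polyhedral, then $\sup_kN_\alpha(k)<\infty$ for every $d\ge1$, $T>0$ and $\alpha\in(0,1)$.*

### 4.2 Proof of Theorem 10

Let $\mathcal S$ be the union of the faces of codimension at least two. Inside a cell, a ray has a slowness vector $p$ with $|p|=1/c$, and it moves with velocity $c^2p$.

When the ray reaches a facet outside $\mathcal S$, it branches. There is always a reflected leg. There is also a transmitted leg if the tangential slowness $p'$ satisfies $|p'|<1/c_+$, where $c_+$ is the speed on the other side. Both legs keep the same $p'$.

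Starting from an interior point $x$ of a cell with $p=\theta/c(x)$, we obtain a tree of legs up to time $T$. We call $x$ *regular for $\theta$* if no leg meets $\mathcal S$ and no branching occurs exactly at time $T$.

**Lemma 11 (Finite Ray Trees).** *For each $\theta$, almost every $x$ is regular. The tree of a regular point is finite.*

*Proof.* Fix an initial cell and a finite itinerary of facets and branch choices. All the velocities along the itinerary are then fixed. The last leg has the form $t\mapsto y(x)+tv$, where $y$ is an invertible affine map. Indeed, a change of velocity from $v_1$ to $v_2$ at a facet with normal $\nu$ multiplies its determinant by $(\nu\cdot v_2)/(\nu\cdot v_1)\ne0$.

The set $\mathcal S+\mathbb Rv$ is null, and so is the union of the facets. The starting points that fail to be regular along this itinerary therefore form a null set. There are countably many itineraries, which proves the first claim.

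Suppose that a regular tree is infinite. By König's lemma it has an infinite branch $x(t)$. Its branching times increase to some $t_*\le T$, and $x(t)$ tends to a point $z$. For $t$ near $t_*$, every cell and facet visited contains $z$.

At these late branchings, $x-z$ is tangent to the facet, so $(x-z)\cdot p$ is continuous. Along the legs its derivative is $c^2|p|^2=1$. Since it tends to zero,
$$(x-z)\cdot p=t-t_*.$$
In particular, $\varrho=|x-z|$ is positive for $t<t_*$. The function $q=(t_*-t)/\varrho$ is continuous and positive, and along the legs it satisfies
$$cq\le1,\qquad \dot q=-\frac{1-c^2q^2}{\varrho}.$$

Equality $cq=1$ inside a leg would mean that the leg points at $z$. By convexity of the cell, it would then reach $z$ without branching, at a time before $t_*$. This is impossible, so $cq<1$ inside every late leg.

Now $q$ is decreasing and $c$ takes finitely many values. Hence $1-c^2q^2\ge\delta>0$ for all $t$ close to $t_*$. Since $\varrho\le(t_*-t)\max c$, integration gives $q\to-\infty$. This contradicts $q>0$. ∎

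In the next lemma, functions with compact support in $\mathbb R^d$ are identified with their periodizations.

**Lemma 12 (Plane Beams).** *Let $k$ run through a sequence with $|k|\to\infty$ and $k/|k|\to\theta$. Let $x_0$ be regular for both $\theta$ and $-\theta$. If $\chi$ is smooth, real and supported sufficiently near $x_0$, then the solution with data $(\chi e^{ik\cdot x},0)$ satisfies*
$$|k|^{-1}(\partial_tu,\nabla u)\big|_{t=T}=\sum_{j=1}^J\lambda_j^kb_j(x)e^{i\eta_j^k\cdot x}+o(1)\quad\text{in }L^2.\tag{8}$$
*Here $J$ and $b_j\in C_c^\infty(\mathbb R^d;\mathbb C^{d+1})$ do not depend on $k$, the scalars $\lambda_j^k$ are bounded, and $\eta_j^k\in\mathbb R^d$.*

*Proof.* Put $\omega=c(x_0)|k|$. We build an approximate solution along the finite tree of $(x_0,\theta)$.

**Beams.** Let leg $j$ lie in the cell $\mathcal C_j$, with slowness $p_j$ and velocity $v_j$. Apply the same reflections and refractions to the initial slowness $k/\omega$. For large $k$ this gives vectors $p_j^k\to p_j$, because the condition for transmission is strict. Attach to the leg the beam
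$$\lambda_j^k\,\mathbf 1_{\mathcal C_j}(x)\,a_j(x-tv_j)\,e^{i\omega(p_j^k\cdot x-t)}.$$
On the first leg take $\lambda_j^k=1$ and $a_j=\chi$. The exponential solves the wave equation in $\mathcal C_j$ exactly. The residual of the beam there is $O(\omega|p_j^k-p_j|+1)=o(\omega)$.

**Matching.** At a branching, use orthonormal coordinates $(x',s)$ in which the facet lies in $\{s=0\}$ and the incident side is $s<0$. Let $c_\pm$ be the speeds on the two sides, and let $p'$ be the tangential part of the incident vector $p_j^k$. The incident trace is $g(t,x')e$. Here $g\in C_c^\infty$ does not depend on $k$, and $e$ is a bounded constant multiple of $e^{i\omega(p'\cdot x'-t)}$. Define the $k$-dependent numbers
$$\mu_\pm=(c_\pm^{-2}-|p'|^2)^{1/2},\qquad R=\frac{c_-^2\mu_--c_+^2\mu_+}{c_-^2\mu_-+c_+^2\mu_+},$$
with $\mu_->0$ and $\mu_+\in[0,\infty)\cup i[0,\infty)$. Then $|R|\le1$.

For each outgoing leg, transversality gives a unique $a_j\in C_c^\infty$ such that $a_j(x-tv_j)$ has trace $g$. Choose the constants $\lambda_j^k$ so that the reflected trace is $Rge$ and the transmitted trace is $(1+R)ge$.

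The tree is finite and the cells are convex. If $\operatorname{supp}\chi$ is small, then during $[0,T]$ each beam meets the boundary of its cell only near the branchings at the ends of its leg. Each $g$ is then supported inside its facet and inside the time interval $(0,T)$.

**Critical and total reflection.** If the tree has no transmitted leg at this branching, then $\operatorname{Re}\mu_+\to0$. Fix a smooth function $\zeta$ on $[0,\infty)$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. In place of the transmitted beam, use on $s>0$ the layer
$$(1+R)\,ge\,e^{i\omega\mu_+s}\,\zeta(s/\varepsilon),\qquad \varepsilon=\omega^{-1/2}+\operatorname{Re}\mu_+\to0.$$
Its residual has $L^2$ norm at most a constant times
$$\omega\varepsilon^{1/2}+\omega|\mu_+|e^{-\omega\varepsilon\operatorname{Im}\mu_+}\varepsilon^{-1/2}+\varepsilon^{-3/2}.$$
The middle term is at most $\omega\varepsilon^{1/2}$ when $\mu_+$ is real, and at most $\varepsilon^{-3/2}$ when $\mu_+$ is imaginary. Since $\varepsilon^{-3/2}\le\omega^{3/4}$, the residual is $o(\omega)$.

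**Flux correction.** The sum of the beams and layers is continuous across each facet. We have $c_-^2\mu_-(1-R)=c_+^2\mu_+(1+R)$, so the terms of order $\omega$ in the jump of $c^2\partial_su$ cancel exactly. The remaining jump is $g_1e$, where $g_1$ is bounded in $C^2$ and supported in $\operatorname{supp}g$.

Remove this jump by subtracting $c_+^{-2}g_1e\,s\,\zeta(\omega s)$ on $s>0$. The correction has zero trace. Its second derivatives are $O(\omega)$ on a layer of width $O(1/\omega)$, so it adds $O(\omega^{1/2})$ to the $L^2$ residual.

**Comparison.** The resulting function $\tilde u$ satisfies both transmission conditions. Hence $(\partial_t^2+L)\tilde u$ belongs to $L^2$, with norm $o(\omega)$ uniformly on $[0,T]$. Its initial data are
$$\big(\chi e^{ik\cdot x},\ -i\omega\chi e^{ik\cdot x}+O(1)\big).$$

Repeat the construction with $(-k,-\theta)$, take the complex conjugate, and average the two functions. The average has data $(\chi e^{ik\cdot x},O(1))$. By the energy estimate, it differs from $u$ by $o(\omega)$ in the energy norm.

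At time $T$ the layers and corrections vanish, and each remaining beam is supported in the interior of its cell. Differentiating these beams gives (8). ∎

***Proof of Theorem 10.*** Suppose that $N_\alpha(k)\to\infty$ along a sequence. Then $|k|\to\infty$, and after passing to a subsequence, $k/|k|\to\theta$.

Fix $\delta>0$. By Lemma 11, there is a compact set $K\subset\Omega$ of points regular for both $\pm\theta$, with $|\Omega\setminus K|\le\delta^2$. Choose finitely many cutoffs $\chi_i$ to which Lemma 12 applies, with $0\le\sum\chi_i\le1$ everywhere and $\sum\chi_i=1$ on $K$.

By conservation of energy, the initial displacement $(1-\sum\chi_i)\phi_k$ contributes at most $C\delta+o(1)$ to $U_k$. Here $C$ does not depend on $\delta$. So $U_k$ is within $C\delta+o(1)$ of a finite sum of the form (8).

The Fourier coefficients of the $j$th term are bounded multiples of $\widehat{b_j}(n-\eta_j^k)$, and $\widehat{b_j}$ is a Schwartz function. Let $W_k$ be the set of lattice points within distance $r$ of some $\eta_j^k$. For a sufficiently large $r$, independent of $k$,
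$$\|U_k-\Pi_{W_k}U_k\|\le(C+1)\delta+o(1).$$
The sets $W_k$ have bounded size. For small $\delta$ and large $|k|$ they capture the fraction $\alpha$, a contradiction. ∎

## 5 Conclusion and Discussion

We have determined how the best Fourier window grows with frequency for analytic media, for smooth media in dimensions one and two, and for polyhedral media.

The training media of [1] are trigonometric polynomials, so Theorem 1 applies to them. When $m=2$, any method that outputs a list of Fourier coefficients needs of order $|k|^2$ outputs for a typical driving frequency. This is the order of a dense column. It is consistent with the locality theorem of [1], whose hypothesis $\epsilon T|k|\ll1$ eventually fails as $|k|$ grows. Our constants are not explicit, and we make no claim about the accuracy of the WFP at the frequencies tested there.

At high frequency and fixed tolerance, the expected role of smoothness is reversed. Flat interfaces send all but a small part of the energy into finitely many plane beams. A bounded number of windows then suffices, provided they are centred at the reflected and refracted frequencies as well as at the driving frequency.

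Two points remain open. We do not know whether the exceptional directions in Theorem 1 occur when $m\ge2$; for $m=1$ they do, by Theorem 2(b). For smooth nonanalytic media with $m\ge3$, we have shown only that the worst-case exponent lies between $2$ and $m$, and that it need not equal $m$.
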